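\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\Iso}{\mathcal I}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[2]{\par\smallskip\noindent\underline{\it Step~#1.} \emph{#2}\par\noindent}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}

\begin{document}

\title{\textbf{\Large The Cheeger constant of tubes about submanifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the Cheeger problem in the tube of radius $a$ about a submanifold of
arbitrary dimension and codimension. For a closed submanifold and small $a$, the tube
is its own unique Cheeger set, in any Riemannian ambient space. In Euclidean space
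the Cheeger constant is then an explicit rational function of $a$, determined by the
intrinsic geometry and the codimension, and we give an asymptotically sharp criterion
for this formula to hold. For surfaces it holds as soon as $a$ times the maximal
curvature is below an explicit threshold depending on the topology, which is
asymptotically optimal for large genus. In higher dimensions there is no such
threshold. For non-compact submanifolds we prove two-sided bounds and a two-term
expansion.
\end{abstract}

\section{Introduction}

Let $\Omega$ be a connected open subset of $\R^d$ or, more generally, a connected
Riemannian manifold without boundary. Its \emph{Cheeger constant} is
\begin{equation}\label{cheeger}
h(\Omega):=\inf_{S\Subset\Omega}\frac{P(S)}{|S|}\,,
\end{equation}
where $S$ runs over the relatively compact sets with finite perimeter $P(S)$ and
positive volume $|S|$. If $\Omega$ is a relatively compact smooth domain, a
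\emph{Cheeger set} is a set $S\subseteq\Omega$ of positive volume with
$P(S)=h(\Omega)|S|$. Sets which differ by a null set are identified. We shall use
the following standard material, for which we refer to~\cite{Maggi,Morgan}. Mean
curvature always means the sum of the principal curvatures.

\begin{Theorem}[Standard facts]\label{facts}~
\begin{itemize}
\item[\emph{(i)}] $h(\Omega)$ is the infimum of $\int|\nabla u|/\int u$ over the
non-negative $u\in C_c^\infty(\Omega)$, $u\not\equiv0$. In~\eqref{cheeger} one may
use compact smooth domains only.
\item[\emph{(ii)}] If $\Omega$ is a relatively compact smooth domain and
$S\subseteq\Omega$ has finite perimeter, there are non-negative
$u_j\in C_c^\infty(\Omega)$ with $u_j\to\mathbf 1_S$ in $L^1$ and
$\int|\nabla u_j|\to P(S)$. In particular $P(S)\geq h(\Omega)|S|$.
\item[\emph{(iii)}] Let $f$ be a smooth function on a closed connected Riemannian
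manifold $M$ of dimension $m\geq2$. Then $E\mapsto P(E)+\int_Ef$ has a minimizer. A
minimizer with $0<|E|<|M|$ can be taken closed, with boundary made of a smooth
hypersurface of area $P(E)$ and mean curvature $-f$, and of a closed singular set.
The latter is empty if $m\leq7$, and it contains no point of $E$ which is nearest
to a point of $M\setminus E$.
\end{itemize}
\end{Theorem}

\noindent
The last assertion is Gromov's observation~\cite{Gromov} that at a nearest point the
tangent cone lies in a half-space, and is therefore flat.

Few non-convex domains have a known Cheeger constant. A large family was found by
Krej\v ci\v r\'\i k and Pratelli.

\begin{Theorem}[\cite{KP}]\label{ThmKP}
Let $\Omega\subset\R^2$ be a non-overlapping strip of half-width $a$ about a curve
$\Gamma$. If $\Gamma$ is closed or has infinite length, then $h(\Omega)=1/a$, and in
the closed case $\Omega$ is the only Cheeger set. If $\Gamma$ is an arc of finite
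length, then
\[
\frac1a+\frac1{400\,|\Gamma|}\leq h(\Omega)\leq\frac1a+\frac2{|\Gamma|}\,.
\]
\end{Theorem}

For long arcs, Leonardi and Pratelli~\cite{LP} obtained the expansion
$h(\Omega)=1/a+\pi/(2|\Gamma|)+O(a|\Gamma|^{-2})$. Their description of the Cheeger
set was extended to Jordan domains without necks in~\cite{LNS}, and bounds of the
above type for straight cylinders are proved in~\cite{PS}. The result closest to ours
is due to Krej\v ci\v r\'\i k, Leonardi and Vlachopulos.

\begin{Theorem}[\cite{KLV}]\label{ThmKLV}
A non-overlapping tube of radius $a$ about a closed smooth curve in $\R^d$ is its own
Cheeger set, with Cheeger constant $(d-1)/a$. Every spherical shell in $\R^d$ is its
own unique Cheeger set.
\end{Theorem}

\noindent
Curves in real space forms have recently been treated in~\cite{Vl}. The determination
of the Cheeger constant for tubes about general submanifolds of $\R^d$ is posed as an
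open problem in~\cite{KLV}, and we know of no earlier solution, even for thin layers
about a general surface in $\R^3$.

\bigskip
Our aim is to solve this problem for thin tubes, and to find out how thin they have
to be. Let $M$ have codimension $k$, and let $\kappa$ be its maximal principal
curvature. Theorem~\ref{Thm.closed} shows that, for every closed $M$ and small $a$,
the tube $\Omega$ is its own unique Cheeger set. Hence $h(\Omega)$ is the logarithmic
derivative of Weyl's tube polynomial, and is the same for all isometric embeddings of
$M$ in $\R^d$. This is the general form of the independence of curvature seen in
Theorems~\ref{ThmKP} and~\ref{ThmKLV}. If one only knows that $a\kappa$ is small, the
formula can fail. The same theorem locates the transition, and determines $h(\Omega)$
on both sides of it up to an error $O(a^2\kappa^3)$, uniformly in $M$.

For surfaces the answer is explicit (Theorem~\ref{Thm.surface}). If $\chi$ is the
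Euler characteristic, then
\begin{equation}\label{surface}
h(\Omega)=\frac ka+\frac{4\pi\chi\,a}{(k+2)|M|+2\pi\chi\,a^2}
\end{equation}
whenever $a\kappa\leq1/(8+\max\{0,-\chi\})$, regardless of the size and shape of $M$.
For orientable surfaces of genus $g$ in $\R^3$, we show that the best possible bound
on $a\kappa$ is asymptotic to $3\pi/(16g)$ as $g\to\infty$. Theorem~\ref{Thm.open}
extends the bounds for arcs, and the first two terms of the expansion of~\cite{LP},
to non-compact submanifolds. Theorem~\ref{Thm.riem} deals with curved ambient spaces.

\bigskip
Two comments are in order. The first concerns the method. As in~\cite{Grieser}, lower
bounds come from vector fields of length at most one and large divergence. For strips
one can use a field tangent to the cross-sections, as noticed in~\cite{KP}
following~\cite{BCN}. In general this is not enough, because the ratio of area to
volume changes from one cross-section to another, so that some flux must travel along
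$M$. At distance $r$ from $M$ there is room for a longitudinal component of length
about $\sqrt{1-r^2/a^2}$, a profile which also appears in the moving hemispheres
of~\cite{KLV}. We average test functions against this profile, and so reduce the
problem to an isoperimetric one on $M$.

The second comment concerns the scope. Except in Section~\ref{Sec.layers}, our lower
bounds require $a\kappa$ to be small, which is not needed for curves. The examples in
Theorem~\ref{Thm.surface} and Section~\ref{Sec.models} show that a tube which merely
does not overlap need not be its own Cheeger set. We do not compute the Cheeger
constant of general thick tubes.

\subsection{The geometrical framework}

Let $M\subset\R^d$ be a smooth connected embedded submanifold without boundary, of
dimension $m\geq1$ and codimension $k=d-m\geq1$. It need not be complete or
orientable, and we call it \emph{closed} if it is compact. For $q\in M$ and $t$ in
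the normal space $N_q$, let $A_t$ be the shape operator, and put
\[
\kappa:=\sup\big\{\|A_t\|:\,q\in M,\ t\in N_q,\ |t|=1\big\}\,,\qquad
\eps:=a\kappa\,,\qquad \LL(q,t):=q+t\,.
\]
By the Gauss equation, the sectional curvatures of $M$ lie in $[-2\kappa^2,\kappa^2]$.
Our standing hypothesis is
\begin{equation}\label{ass}
\eps<1\quad\text{and}\quad\LL\text{ is injective on }
\{(q,t):\,q\in M,\ t\in N_q,\ |t|\leq a\}\,.
\end{equation}
Then $\LL$ identifies the bundle of the balls $B_q:=\{t\in N_q:|t|<a\}$ with a
connected open set $\Omega=\Omega_{M,a}$, the \emph{tube} about $M$. If $M$ is
closed, $\Omega$ is the smooth domain $\{\dist(\cdot,M)<a\}$.

If $t(s)$ is parallel in the normal bundle along a curve $q(s)$, then
$\frac{d}{ds}\LL(q,t)=(I-A_t)\dot q$. Thus the volume element of $\Omega$ is
$J\,dt\,dq$, where
\[
J(q,t):=\det(I-A_t)\,,\qquad (1-\eps)^m\leq J\leq(1+\eps)^m\,.
\]
For $u\in C_c^\infty(\Omega)$, let $\nabla^vu$ and $(\nabla u)^\top$ be the components
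of $\nabla u$ in $N_q$ and $T_qM$, and let $\nabla^hu:=(I-A_t)(\nabla u)^\top$ be the
horizontal gradient. Diagonalizing $A_t$, we see that
\begin{equation}\label{cofactor}
J\,|(\nabla u)^\top|\geq(1-\eps)^{m-1}|\nabla^hu|\,.
\end{equation}
Since parallel transport is an isometry between normal spaces, every continuous
weight $\psi=\psi(|t|)$ satisfies
\begin{equation}\label{commute}
\nabla\int_{B_q}u\,\psi\,dt=\int_{B_q}\psi\,\nabla^hu\,dt\,,
\end{equation}
the gradient on the left being taken on $M$.

With $\omega_k$ the volume of the unit ball of $\R^k$, define the densities of volume
and of lateral area by
\begin{equation}\label{vp}
v(q):=\frac1{\omega_ka^k}\int_{B_q}J\,dt\,,\qquad
p(q):=\frac1{\omega_ka^k}\int_{\partial B_q}J\,d\HH^{k-1}\,.
\end{equation}
Weyl's theorem~\cite{Weyl,Gray} says that
\begin{equation}\label{weyl}
v=\sum_{0\leq2j\leq m}w_j\,a^{2j}\,,\qquad
p=\sum_{0\leq2j\leq m}(k+2j)\,w_j\,a^{2j-1}\,,
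\end{equation}
where $w_0=1$, $w_1=\mathrm{Scal}/(2k+4)$, and in general $w_j$ is a homogeneous
polynomial of degree $j$ in the Riemann tensor of $M$, with coefficients depending
only on $j$ and $k$. We set $\rho_-:=\inf_Mp/v$ and $\rho_+:=\sup_Mp/v$.

The letters $c$ and $C$, possibly with indices, stand for positive constants
depending only on $d$. Since $J=1-\tr A_t+O(\eps^2)$ and $\tr A_t$ is odd in $t$,
\begin{equation}\label{small}
|v-1|+|ap-k|+|a\rho_\pm-k|\leq C\eps^2\qquad\text{if }\eps\leq1/2\,.
\end{equation}
The mean value of $\sqrt{1-|t|^2}$ over the unit ball of $\R^k$ is denoted by
\[
\tau:=\frac{\omega_{k+1}}{2\omega_k}=\int_0^1(1-s^2)^{k/2}\,ds\,.
\]
For instance, $\tau=\pi/4$ if $k=1$.

The problem on $M$ to which we reduce~\eqref{cheeger} is
\begin{equation}\label{reduced}
h_\sigma:=\inf_{E\Subset M,\ |E|>0}\frac{\sigma P(E)+\int_Ep}{\int_Ev}\,,
\qquad\sigma\geq0\,,
\end{equation}
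where perimeter and volume are those of $M$. By approximation, compact smooth domains
suffice here too. If $M$ is closed, we also define
\[
\rho:=\frac{P(\Omega)}{|\Omega|}=\frac{\int_Mp}{\int_Mv}\,,\qquad
\Lambda:=\sup_E\frac{\int_E(\rho v-p)}{P(E)}\,,\qquad
\Iso(M):=\inf_E\frac{P(E)}{\min\{|E|,|M\setminus E|\}}\,,
\]
where $0<|E|<|M|$. The last number is Cheeger's isoperimetric
constant~\cite{Cheeger}, and it is positive. As $\rho v-p$ has integral zero, passing
to complements shows that $\Lambda\geq0$. The definitions give
\begin{equation}\label{equiv}
\rho_-\leq h_\sigma\leq\rho\leq\rho_+\,,\qquad\qquad
h_\sigma=\rho\iff\sigma\geq\Lambda\,.
\end{equation}
By~\eqref{weyl}, all these quantities are determined by $a$, $k$ and the metric of
$M$. Under a dilation of the tube, $\eps$ and $\Lambda$ do not change, while
$h(\Omega)$, $h_\sigma$ and $\rho$ scale like $1/a$. We shall therefore often take
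$a=1$.

\section{The main geometrical estimates}

We begin with the upper bounds. They are obtained by keeping the part of the tube
above a set $E\subseteq M$, and closing it with either a flat or a rounded wall.

\begin{Lemma}[Upper bound]\label{Lem.upper}~
\begin{itemize}
\item[\emph{(i)}] One has $h(\Omega)\leq h_\sigma$ for $\sigma=(1+\eps)^{m-1}$. In
particular, $h(\Omega)\leq\rho$ if $M$ is closed.
\item[\emph{(ii)}] There is a constant $C_1$ with the following property. Let
$\eps\leq1/2$, let $E\subseteq M$ be compact with $|E|>0$, and let $z$ be the
intrinsic distance from $E$. Suppose that $\{z\leq a\}$ is compact and that
$\HH^{m-1}(\{z=s\})\leq L$ for almost every $s\in(0,a)$. If $\lambda\in\R$ satisfies
\begin{equation}\label{uppercond}
\int_E(p-\lambda v)+\big(\tau+C_1(\eps+|a\lambda-k|)\big)L\leq0\,,
\end{equation}
then $h(\Omega)\leq\lambda$.
\end{itemize}
\end{Lemma}

\begin{proof}
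Let $a=1$. For~(i), take a compact smooth domain $E$, use the test set
$\{q\in E,\ |t|<\alpha\}$, and let $\alpha\uparrow1$. Its volume and lateral area tend
to $\omega_k\int_Ev$ and $\omega_k\int_Ep$. The wall above $\partial E$ has area at
most $(1+\eps)^{m-1}\omega_kP(E)$, because $\|I-A_t\|\leq1+\eps$.

For~(ii), put $r:=\sqrt{(1-z^2)_+}$ and $S_\alpha:=\{|t|<\alpha r(q)\}\Subset\Omega$
for $0<\alpha<1$. We have $|\nabla z|=1$ almost everywhere outside $E$, so $\{z=1\}$
is $\HH^m$-null, hence $\HH^{d-1}$-null. Up to this set, $\partial S_\alpha$ is the
locally Lipschitz hypersurface $|t|=\alpha r(q)$ above $\{z<1\}$. Therefore
\[
P(S_\alpha)\leq\int_{\{z<1\}}\int_{|t|=\alpha r(q)}
\sqrt{1+\alpha^2|(I-A_t)^{-1}\nabla r|^2}\;J\,d\HH^{k-1}\,dq\,.
\]
Almost everywhere, $\nabla r=0$ on $E$ and $1+|\nabla r|^2=r^{-2}$ on $\{0<z<1\}$.
Since $J$ and $(I-A_t)^{-1}$ differ from $1$ and $I$ by at most $C\eps$, we get
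\[
\limsup_{\alpha\uparrow1}\frac{P(S_\alpha)-\lambda|S_\alpha|}{\omega_k}
\leq\int_E(p-\lambda v)
+\int_{\{0<z<1\}}\Big(k(r^{k-2}-r^k)+C(\eps+|\lambda-k|)\,r^{k-2}\Big)\,.
\]
The last integrand is a non-negative function of $z$, and
\[
\int_0^1ks^2(1-s^2)^{\frac{k-2}2}\,ds=\tau\,,\qquad
\int_0^1(1-s^2)^{\frac{k-2}2}\,ds\leq\frac\pi2\,,
\]
the first identity by an integration by parts. By the coarea formula, the upper limit
is at most the left-hand side of~\eqref{uppercond}, for a suitable $C_1$. As
$|S_\alpha|$ has a positive limit, $h(\Omega)\leq\lambda$.
\end{proof}

For the lower bound we modify the radial field $t$ in each cross-section. From now
on, when $a=1$, we write
\[
\phi(t):=\sqrt{1-|t|^2}\,.
\]

\begin{Definition}\label{Def}
Let $a=1$, $\lambda\in\R$ and $\delta\geq0$. A \emph{$(\lambda,\delta)$-corrector} at
$q\in M$ is a $C^1$ vector field $W:B_q\to N_q$ such that $|W|\leq\delta J\phi^2$ and
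\begin{equation}\label{corrector}
\dive_t(Jt+W)=\lambda J+\frac{p(q)-\lambda v(q)}{\tau}\,\phi\qquad\text{in }B_q\,.
\end{equation}
\end{Definition}

\noindent
No regularity in $q$ is required, since correctors will be used in one cross-section
at a time.

\begin{Lemma}[Reduction to the submanifold]\label{Lem.reduction}
Let $a=1$ and $\delta<1/2$, and suppose that there is a $(\lambda,\delta)$-corrector
at every point of $M$. If $\lambda\leq h_\sigma$ for some $\sigma$ with
\[
0\leq\sigma<\sigma_*:=\tau\,(1-\eps)^{m-1}\sqrt{1-2\delta}\,,
\]
then $h(\Omega)\geq\lambda$. If in addition $M$ is closed and $\lambda=\rho$, then
$\Omega$ is its own unique Cheeger set.
\end{Lemma}

\begin{proof}
Fix a non-negative $u\in C_c^\infty(\Omega)$.

\step{I}{A pointwise inequality.}
Put $Y:=t+W/J$. Since $2\delta|t|+\delta^2(1-|t|^2)\leq2\delta$, we have
\[
|Y|^2\leq(|t|+\delta\phi^2)^2\leq|t|^2+2\delta\phi^2=1-(1-2\delta)\phi^2\,.
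\]
Let $s:=\sigma/\sigma_*$ and $\eta:=(1-s^2)(1-2\delta)/2>0$. The Cauchy--Schwarz
inequality yields
\[
-Y\cdot\nabla^vu+s\sqrt{1-2\delta}\;\phi\,|(\nabla u)^\top|
\leq\sqrt{1-2\eta\phi^2}\;|\nabla u|\leq(1-\eta\phi^2)|\nabla u|\,.
\]
Multiplying by $J$ and using~\eqref{cofactor}, we obtain
\begin{equation}\label{pointwise}
(1-\eta\phi^2)\,|\nabla u|\,J\geq-(Jt+W)\cdot\nabla^vu
+\frac\sigma\tau\,\phi\,|\nabla^hu|\,.
\end{equation}

\step{II}{Averaging over the cross-sections.}
Define the non-negative function $U\in C_c^\infty(M)$ by
\[
U(q):=\frac1\tau\int_{B_q}u\,\phi\,dt\,.
\]
We integrate~\eqref{pointwise} over $B_q$. In the first term on the right we
integrate by parts and use~\eqref{corrector}, and in the second we
use~\eqref{commute}. The result is
\[
\int_{B_q}\Big((1-\eta\phi^2)|\nabla u|-\lambda u\Big)J\,dt
\geq(p-\lambda v)\,U+\sigma|\nabla U|\,,
\]
an inequality in which $W$ no longer appears. By the coarea formula, the integral of
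the right-hand side over $M$ equals
\[
\int_0^\infty\Big(\sigma P(\{U>y\})+\int_{\{U>y\}}(p-\lambda v)\Big)\,dy\,,
\]
and this is non-negative because $\lambda\leq h_\sigma$. Hence
\begin{equation}\label{remainder}
\int_\Omega|\nabla u|-\lambda\int_\Omega u\geq\eta\int_\Omega\phi^2\,|\nabla u|\,,
\end{equation}
and $h(\Omega)\geq\lambda$ by Theorem~\ref{facts}(i).

\step{III}{Uniqueness.}
Let $M$ be closed and $\lambda=\rho$. Then $h(\Omega)=\rho$, so $\Omega$ is a Cheeger
set. Given any Cheeger set $S$, insert in~\eqref{remainder} the functions $u_j$ of
Theorem~\ref{facts}(ii). The left-hand side tends to zero, so $\nabla u_j\to0$ in
$L^1_{\rm loc}(\Omega)$. Thus $\mathbf 1_S$ is constant in the connected set
$\Omega$, that is, $S=\Omega$.
\end{proof}

\begin{Lemma}[Lower bound]\label{Lem.lower}
There is a constant $C_2$ such that $h(\Omega)\geq\lambda$ whenever, for some
$\sigma$,
\[
\lambda\leq h_\sigma\qquad\text{and}\qquad
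0\leq\sigma<\tau-C_2\big(\eps+|a\lambda-k|\big)\,.
\]
If in addition $M$ is closed and $\lambda=\rho$, then $\Omega$ is its own unique
Cheeger set.
\end{Lemma}

\begin{proof}
We use the following result of Dacorogna and Moser~\cite[Theorem~2]{DM}, which is
elementary for $k=1$. If $B$ is the unit ball of $\R^k$ and
$f\in C^{0,1/2}(\overline B)$ has integral zero, then there is a vector field $W$ with
\[
\dive W=f\ \text{ in }B\,,\qquad W=0\ \text{ on }\partial B\,,\qquad
\|W\|_{C^{1,1/2}}\leq C\|f\|_{C^{0,1/2}}\,.
\]
In particular, $|W|\leq C\|f\|_{C^{0,1/2}}\,\phi^2$.

Let $a=1$. Taking $C_2\geq2$, we have $\eps\leq1/2$. Equation~\eqref{corrector} reads
$\dive_tW=f$, with
\begin{equation}\label{f}
f:=(\lambda-k)J-t\cdot\nabla^vJ+\frac{p-\lambda v}\tau\,\phi\,.
\end{equation}
The integrals of $J$, $\dive_t(Jt)$ and $\phi$ over $B_q$ are $\omega_kv$,
$\omega_kp$ and $\omega_k\tau$, so $f$ has integral zero. Moreover, $J-1$ is a
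polynomial in $t$ of degree at most $m$ with coefficients bounded by $C\eps$, and
$\phi\in C^{0,1/2}(\overline B)$. Together with~\eqref{small}, this gives
$\|f\|_{C^{0,1/2}}\leq C(\eps+|\lambda-k|)$. As $J\geq2^{-m}$, correctors exist with
$\delta=C(\eps+|\lambda-k|)$. If $C_2$ is large, the hypothesis forces $\delta<1/2$,
and
\[
\sigma_*\geq\tau\big(1-(m-1)\eps-2\delta\big)>\sigma\,.
\]
Lemma~\ref{Lem.reduction} now applies.
\end{proof}

For surfaces, $\Lambda$ can be bounded without any reference to the size of $M$. This
is the content of the last estimate.

\begin{Lemma}[Oscillation of the Gauss curvature]\label{Lem.gauss}
Let $M\subset\R^d$ be a closed surface with Gauss curvature $K$ and Euler
characteristic $\chi$. Put $\bar K:=2\pi\chi/|M|$ and $n:=\max\{0,-\chi\}$. Then every
$E\subseteq M$ of finite perimeter satisfies
\[
\int_E(\bar K-K)\leq(n+3)\,\kappa\,P(E)\,.
\]
\end{Lemma}

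\begin{proof}
Rescale so that $\kappa=1$, and write $\gamma:=n+3$. By the Gauss--Bonnet theorem
$\bar K$ is the mean of $K$, so $|K-\bar K|\leq3$. If the claim is false, then
$P(E)+\gamma^{-1}\int_E(K-\bar K)$ has a negative minimum, attained at a set with
$0<|E|<|M|$. By Theorem~\ref{facts}(iii), $\partial E$ consists of $N\geq1$ disjoint
smooth closed curves, with geodesic curvature at most $3/\gamma$ in modulus. Their
curvature in $\R^d$ is then at most $\sqrt{1+9/\gamma^2}$. A closed curve in $\R^d$
has total curvature at least $2\pi$, by the Fenchel--Borsuk theorem~\cite{Borsuk}.
Hence
\[
2\pi N\leq\sqrt{1+9/\gamma^2}\;P(E)\,.
\]
Each component of $F:=\overline{M\setminus E}$ has non-empty boundary, so
$\chi(F)\leq N$. Applying the Gauss--Bonnet theorem to $F$, and using
$N+n\leq(n+1)N=(\gamma-2)N$, we find
\[
\int_E(\bar K-K)=\int_F(K-\bar K)\leq2\pi N+\frac3\gamma P(E)+2\pi n
\leq\Big((\gamma-2)\Big(1+\frac9{2\gamma^2}\Big)+\frac3\gamma\Big)P(E)\,.
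\]
Since $(\gamma-2)/\gamma^2\leq1/8$ and $\gamma\geq3$, the factor in front of $P(E)$ is
at most $\gamma-7/16$. This contradicts the negativity of the minimum.
\end{proof}

\section{The main results}

We treat in turn closed submanifolds, closed surfaces, non-compact submanifolds and
curved ambient spaces. In the first three cases, hypothesis~\eqref{ass} remains in
force.

\subsection{The case of a closed submanifold}

\begin{Theorem}\label{Thm.closed}
There are constants $C_0$, $C$ and $c$, depending only on $d$, such that the following
holds. If $M$ is closed and $C_0\,a\kappa<\tau$, then
\begin{equation}\label{sandwich}
h_{\tau-C_0a\kappa}\leq h(\Omega)\leq h_{\tau+C_0a\kappa}\,,\qquad\qquad
|h(\Omega)-h_\tau|\leq Ca^2\kappa^3\,.
\end{equation}
Moreover:
\begin{itemize}
\item[\emph{(i)}] If $\Lambda<\tau-C_0a\kappa$, then $\Omega$ is its own unique
Cheeger set, and
\begin{equation}\label{formula}
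h(\Omega)=\frac1a\,
\frac{\sum_{0\leq2j\leq m}(k+2j)\,a^{2j}\int_Mw_j}{\sum_{0\leq2j\leq m}a^{2j}\int_Mw_j}\,.
\end{equation}
\item[\emph{(ii)}] If $\Lambda>\tau+C_0a\kappa$, then $\Omega$ is not a Cheeger set,
and $h(\Omega)$ is strictly smaller than the right-hand side of~\eqref{formula}.
\end{itemize}
For every closed $M$, case \emph{(i)} occurs as soon as
$a\leq c\,\min\{1/\kappa,\ \Iso(M)/\kappa^2\}$.
\end{Theorem}

\begin{proof}
Let $a=1$ and $\sigma_\pm:=\tau\pm C_0\eps$, where $C_0\geq2$ is to be chosen large.
No other constant below depends on $C_0$. We have $0<\eps<1/2$, and by~\eqref{small}
\begin{equation}\label{range}
|\lambda-k|+\sup_M|p-\lambda v|\leq C\eps^2\qquad
\text{for all }\lambda\in[\rho_-,\rho_+]\,.
\end{equation}

\step{I}{The lower bound and assertion (i).}
If $C_0$ is large, then $\sigma_-<\tau-C_2(\eps+|\lambda-k|)$ for all
$\lambda\in[\rho_-,\rho_+]$. Lemma~\ref{Lem.lower} with $\sigma=\sigma_-$ and
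$\lambda=h_{\sigma_-}$ gives $h(\Omega)\geq h_{\sigma_-}$. If $\Lambda<\sigma_-$, then
$\lambda=\rho$ by~\eqref{equiv}, and the same lemma shows that $\Omega$ is the only
Cheeger set. By~\eqref{weyl}, $\rho$ is the right-hand side of~\eqref{formula}.

\step{II}{The upper bound and assertion (ii).}
If $h_{\sigma_+}=\rho$, which is always the case for $m=1$, the bound
$h(\Omega)\leq h_{\sigma_+}$ follows from Lemma~\ref{Lem.upper}(i). Otherwise, fix
$\lambda\in(h_{\sigma_+},\rho)$. The functional
\[
\mathcal F(E):=\sigma_+P(E)+\int_E(p-\lambda v)
\]
takes negative values, whereas $\mathcal F(\emptyset)=0$ and $\mathcal F(M)>0$. It
thus has a minimizer $E$ as described in Theorem~\ref{facts}(iii). By~\eqref{range}
and $\sigma_+\geq\tau$, the mean curvature $H$ of the regular part of $\partial E$
satisfies $|H|\leq C\eps^2$.

We estimate the parallel sets of $E$ as in~\cite{Gromov}. Each point at distance
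$s\in(0,1)$ from $E$ has the form $\exp_y(s\nu(y))$, where $y\in\partial E$ is a
nearest point, hence a regular one, and $\nu$ is the outer normal. The Ricci curvature
of $M$ is at least $-(m-1)b^2$, with $b:=\sqrt2\,\eps$. By the Heintze--Karcher
comparison theorem~\cite{HK}, the Jacobian of $y\mapsto\exp_y(s\nu(y))$ at such a
point is at most
\[
\Big(\cosh bs+\frac{|H(y)|}{m-1}\,\frac{\sinh bs}{b}\Big)^{m-1}\leq1+C\eps^2\,.
\]
By the area formula, we may take $L=(1+C\eps^2)P(E)$ in Lemma~\ref{Lem.upper}(ii). If
$C_0$ is large, \eqref{range} shows that the left-hand side of~\eqref{uppercond} is at
most $\mathcal F(E)<0$. Hence $h(\Omega)\leq\lambda$, and we let
$\lambda\downarrow h_{\sigma_+}$. Assertion~(ii) follows, since $\Lambda>\sigma_+$
means $h_{\sigma_+}<\rho$.

\step{III}{The remaining claims.}
Being an infimum of non-decreasing affine functions, $\sigma\mapsto h_\sigma$ is
concave and non-decreasing. Therefore
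\[
|h(\Omega)-h_\tau|\leq h_{\sigma_+}-h_{\sigma_-}
\leq\frac{\sigma_+-\sigma_-}{\sigma_+}\,(h_{\sigma_+}-h_0)
\leq\frac{2C_0\eps}\tau\,(\rho_+-\rho_-)\,.
\]
With $C_0$ now fixed, the right-hand side is at most a dimensional constant times
$\eps^3$, which gives the second estimate in~\eqref{sandwich} after rescaling.
Finally, the integrals of $\rho v-p$ over $E$ and over $M\setminus E$ are opposite.
So~\eqref{range} implies $\Lambda\leq C\eps^2/\Iso(M)$, which for general $a$ reads
$\Lambda\leq Ca\kappa^2/\Iso(M)$. This proves the last claim.
\end{proof}

\subsection{The case of a closed surface}

For $m=2$, formula~\eqref{weyl} becomes $v=1+a^2K/(k+2)$ and $p=k/a+aK$, so that
$\rho$ is the right-hand side of~\eqref{surface}. Put
\[
\beta:=\frac{(k+2)\,\tau}2\,.
\]
Then $\beta=3\pi/8$ for $k=1$. For every $k$ we have $\beta>1$, because $\phi>\phi^2$
almost everywhere and the mean of $\phi^2$ over the unit ball is $2/(k+2)$.

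\begin{Theorem}\label{Thm.surface}~
\begin{itemize}
\item[\emph{(i)}] Let $M\subset\R^{2+k}$ be a closed surface and
$n:=\max\{0,-\chi\}$. If
\begin{equation}\label{threshold}
a\kappa\leq\min\Big\{\frac18\,,\ \frac\beta{n+3+5\beta}\Big\}\,,
\end{equation}
and in particular if $a\kappa\leq1/(n+8)$, then $\Omega$ is its own unique Cheeger set
and~\eqref{surface} holds.
\item[\emph{(ii)}] Let $g\geq1$ and $\beta/(2g-1)<a<1$. There is a closed orientable
surface of genus $g$ in $\R^{2+k}$, with $\kappa=1$ and satisfying~\eqref{ass}, for
which~\eqref{surface} is false.
\end{itemize}
Consequently, the optimal bound on $a\kappa$ for orientable surfaces of genus $g$ is
$\beta/(2g)+O(g^{-2})$ as $g\to\infty$ with $k$ fixed.
\end{Theorem}

\begin{proof}
In Steps~I and~II we take $a=1$ and assume~\eqref{threshold}.

\step{I}{An explicit corrector.}
Set $\ell:=\rho-k$ and $b:=(k+2)/(k+2+\bar K)$. A direct computation gives
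\begin{equation}\label{identities}
\ell=\frac{2b\bar K}{k+2}=2-2b\,,\qquad
\frac{p-\rho v}\tau=\frac b\beta\,(K-\bar K)\,.
\end{equation}
Since $K$ and $\bar K$ lie in $[-2\eps^2,\eps^2]$, and $\eps\leq1/8$,
\begin{equation}\label{b}
0<b\leq\frac1{1-\frac23\eps^2}\leq\frac{96}{95}\,,\qquad
|\ell|\leq\frac43\,b\,\eps^2\,.
\end{equation}
Fix $q$ and write $J=1-\mathbf H\cdot t+Q(t)$, where $\mathbf H\cdot t=\tr A_t$ and
$Q(t)=\det A_t$. Then $|\mathbf H|\leq2\eps$. The quadratic form $Q$ satisfies
$|Q(t)|\leq\eps^2|t|^2$, so $|\nabla Q|\leq2\eps^2$ in $B_q$, and $\Delta Q=2K$ by the
Gauss equation. For $\lambda=\rho$, the function~\eqref{f} is
\[
f=\ell+(1-\ell)\,\mathbf H\cdot t-2bQ+\frac b\beta(K-\bar K)\,\phi\,.
\]
We have $\dive(\phi^2\mathbf H)=-2\mathbf H\cdot t$ and
$\dive(\phi^2\nabla Q)=-4Q+2K\phi^2$. Hence $f=\dive W_1+\psi$, where
\[
W_1:=\frac{\phi^2}2\Big(b\,\nabla Q-(1-\ell)\,\mathbf H\Big)\,,\qquad
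\psi:=\ell-bK\phi^2+\frac b\beta(K-\bar K)\,\phi\,.
\]
The function $\psi$ depends only on $r=|t|$, and
$|\psi|\leq(\frac43+2+3)\,b\eps^2$. It has integral zero, because $f$ does and $W_1$
vanishes on $\partial B_q$. The field
\[
W_2:=\frac t{r^k}\int_0^r\psi(s)\,s^{k-1}\,ds=-\frac t{r^k}\int_r^1\psi(s)\,s^{k-1}\,ds
\]
is smooth in $B_q$ and has divergence $\psi$. From $\min\{x,1-x\}\leq2x(1-x)$ on
$[0,1]$ and $1-r^k\leq k(1-r)$, we get
\[
|W_2|\leq\|\psi\|_\infty\frac{\min\{r^k,1-r^k\}}{k\,r^{k-1}}
\leq2r(1-r)\,\|\psi\|_\infty\leq\phi^2\,\|\psi\|_\infty\,.
\]
Altogether, by~\eqref{b},
\[
\frac{|W_1+W_2|}{\phi^2}\leq(1+|\ell|)\,\eps+b\eps^2+\frac{19}3\,b\eps^2
\leq\eps+\frac{15}2\,b\eps^2\leq\eps+8\eps^2\,.
\]
Thus $W_1+W_2$ is a $(\rho,\delta)$-corrector with
$\delta:=(\eps+8\eps^2)/(1-\eps)^2\leq16/49$.

\step{II}{Proof of (i).}
For this $\delta$, the number $\sigma_*$ of Lemma~\ref{Lem.reduction} is
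\[
\sigma_*=\tau\sqrt{1-4\eps-15\eps^2}\geq\tau\,(1-4\eps)\,,
\]
where we used $31\eps\leq4$. On the other hand, \eqref{identities},
Lemma~\ref{Lem.gauss}, \eqref{threshold} and~\eqref{b} give
\[
\Lambda\leq\frac{\tau b}\beta\,(n+3)\,\eps
\leq\tau\,\frac{1-5\eps}{1-\frac23\eps^2}<\tau\,(1-4\eps)\,.
\]
In view of~\eqref{equiv}, Lemma~\ref{Lem.reduction} applies with $\sigma=\Lambda$ and
$\lambda=\rho$. Since $\beta>1$, the condition $a\kappa\leq1/(n+8)$
implies~\eqref{threshold}.

\step{III}{Proof of (ii).}
We join a surface of genus $g$ to a very large sphere by a neck of radius one. The
construction takes place in $\R^3\subseteq\R^{2+k}$, and $r$ is now the distance from
the $x_3$-axis. In the half-plane $\{r\geq1\}$, choose a smooth convex U-shaped curve
of curvature at most $1$, which contains the segment $\{r=1,\ |x_3|\leq1\}$ and ends
with the half-lines $\{x_3=\pm D,\ r\geq D\}$ for some $D>2$. The neck is obtained by
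rotating the part $r\leq D$ of this curve about the axis.

Let $\Sigma_-\subset\{x_3\leq0\}$ and $\Sigma_+\subset\{x_3\geq0\}$ be smooth closed
surfaces of genus $g$ and $0$, each coinciding with the plane $\{x_3=0\}$ near the
origin. For large $R_\pm$, remove from $R_\pm\Sigma_\pm\pm De_3$ the flat discs of
radius $D$ centred at $\pm De_3$, and insert the neck. The resulting surface $M$ has
genus $g$. For all sufficiently large $R_\pm$ it has $\kappa=1$, and the two open unit
balls of $\R^3$ tangent to $M$ at any point are disjoint from $M$. So~\eqref{ass}
holds for every $a<1$. We now fix $R_-$.

The set $E:=M\cap\{x_3\leq0\}$ is bounded by a unit circle which is a geodesic of $M$,
so $\int_EK=2\pi(1-2g)$. Let $S\subset\Omega$ consist of the part of $\Omega$ above
$E$, together with the half $\{x_3>0\}$ of the tube of radius $a$ about the circle
$\partial E$. These two pieces fit exactly along $\{x_3=0\}$. The second has volume
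$\pi\omega_{k+1}a^{k+1}$ and lateral area $(k+1)\pi\omega_{k+1}a^k$. Since
$p-kv/a=2aK/(k+2)$,
\[
P(S)-\frac ka\,|S|=\pi\omega_{k+1}a^k+\frac{2\omega_ka^{k+1}}{k+2}\int_EK
=\frac{4\pi\omega_ka^k}{k+2}\,\big(\beta-(2g-1)a\big)<0\,.
\]
The set $S$ does not depend on $R_+$, while the right-hand side of~\eqref{surface}
tends to $k/a$ as $R_+\to\infty$. Hence~\eqref{surface} fails for large $R_+$.

The last assertion of the theorem follows from~(i) and~(ii), because $n=2g-2$.
\end{proof}

\subsection{The case of a non-compact submanifold}

Here the Cheeger constant $h(M)$ of the submanifold itself, defined
by~\eqref{cheeger}, comes into play. For an arc it equals $2/|\Gamma|$. Recall also
that $\rho_\pm=k/a+O(a\kappa^2)$, and that $\rho_\pm=k/a$ if $M$ is intrinsically
flat, in particular if it is a curve.

\begin{Theorem}\label{Thm.open}
There are constants $c$ and $C$, depending only on $d$, such that for every
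non-compact $M$ with $a\kappa\leq c$,
\begin{equation}\label{openbounds}
\rho_-+c\,h(M)\leq h(\Omega)\leq\rho_++(1+Ca\kappa)\,h(M)\,.
\end{equation}
Moreover, if $M$ is fixed and satisfies~\eqref{ass} for some radius, then
\begin{equation}\label{expansion}
h(\Omega_{M,a})=\frac ka+\frac{\omega_{k+1}}{2\omega_k}\,h(M)+o(1)
\qquad\text{as }a\to0\,.
\end{equation}
\end{Theorem}

\begin{proof}
Definition~\eqref{reduced} implies
\begin{equation}\label{elementary}
\rho_-+\frac{\sigma\,h(M)}{\sup v}\leq h_\sigma\leq\rho_++\frac{\sigma\,h(M)}{\inf v}\,.
\end{equation}
Combined with Lemma~\ref{Lem.upper}(i) and~\eqref{small}, this gives the upper bound
in~\eqref{openbounds}.

\step{I}{The lower bound.}
Let $a=1$ and $c_1:=\tau/(5C_2)$. Take $\eps$ so small that
\[
\eps+|\rho_--k|\leq c_1\,,\qquad v\leq2\,,\qquad\rho_-\leq2k\,,\qquad
2(1-\eps)^{m-1}\geq(1+\eps)^m\,.
\]
Put $\lambda:=\rho_-+\min\{c_1,\tau h(M)/4\}$. Then $\lambda\leq h_{\tau/2}$
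by~\eqref{elementary}, and $\tau-C_2(\eps+|\lambda-k|)\geq3\tau/5$. Thus
$h(\Omega)\geq\lambda$ by Lemma~\ref{Lem.lower}, which suffices if $h(M)\leq8k$.

If $h(M)>8k$, take a non-negative $u\in C_c^\infty(\Omega)$ and set
$U:=\int_{B_q}u\,dt$. By~\eqref{cofactor}, \eqref{commute} and
Theorem~\ref{facts}(i),
\[
\int_\Omega|\nabla u|\geq(1-\eps)^{m-1}\int_M|\nabla U|
\geq(1-\eps)^{m-1}h(M)\int_MU\geq\frac{h(M)}2\int_\Omega u\,.
\]
Hence $h(\Omega)\geq h(M)/2\geq\rho_-+h(M)/4$.

\step{II}{The expansion.}
Consider $\lambda=k/a+\mu$ with $\mu\in\R$ fixed, so that $\eps+|a\lambda-k|\to0$ as
$a\to0$. If $\mu<\tau h(M)$, choose $\sigma\in(0,\tau)$ with $\mu<\sigma h(M)$. For
small $a$ we have $\lambda\leq h_\sigma$ by~\eqref{elementary} and~\eqref{small}, and
so $h(\Omega)\geq\lambda$ by Lemma~\ref{Lem.lower}.

If $\mu>\tau h(M)$, choose a compact smooth domain $E\subset M$ with
$\tau P(E)<\mu|E|$. For small $a$ we may take $L=P(E)+o(1)$ in
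Lemma~\ref{Lem.upper}(ii). The left-hand side of~\eqref{uppercond} then tends to
$\tau P(E)-\mu|E|<0$, so $h(\Omega)\leq\lambda$ for small $a$.
\end{proof}

\subsection{The case of a curved ambient space}

\begin{Theorem}\label{Thm.riem}
Let $M$ be a closed connected smooth submanifold, of positive dimension and
codimension, of a smooth Riemannian manifold. For all sufficiently small $a$, the tube
$\Omega=\{\dist(\cdot,M)<a\}$ is its own unique Cheeger set.
\end{Theorem}

\begin{proof}
In this proof the implied constants depend on $M$ and on the ambient metric. Multiply
that metric by $a^{-2}$. For small $a$, the normal exponential map identifies $\Omega$
with the bundle of unit balls $B_q$, equipped with some metric $\mathsf g$. Let
$\mathsf g_0$ be the metric for which the horizontal and vertical spaces of the normal
connection are orthogonal and isometric to $T_qM$ and $N_q$. Let $J$ be the ratio of
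the volume elements of $\mathsf g$ and $\mathsf g_0$, and let $\nabla^hu$ and
$\nabla^vu$ be the components of the $\mathsf g_0$-gradient. Then~\eqref{commute}
still holds. Define $v$ and $p$ by~\eqref{vp} with radius one, and $h_\sigma$, $\rho$,
$\Lambda$ as before. The generalized Gauss lemma~\cite{Gray} states that the radial
field $t$ satisfies
\begin{equation}\label{gausslemma}
\mathsf g(t,\cdot)=\mathsf g_0(t,\cdot)\,.
\end{equation}
In particular, we still have $P(\Omega)/|\Omega|=\int_Mp/\int_Mv$.

Before the rescaling, the two metrics are smooth, independent of $a$, and equal along
the zero section. Taylor's formula therefore gives, uniformly in $q$,
\[
\mathsf g\leq(1+O(a))\,\mathsf g_0\,,\qquad\|J-1\|_{C^2(\overline{B_q})}=O(a)\,,\qquad
|v-1|+|p-k|=O(a^2)\,,
\]
where the last estimate uses that the linear part of $J$ is odd in $t$. As in the
proof of Lemma~\ref{Lem.lower}, there are $(\rho,\delta)$-correctors $W$ with
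$\delta=O(a)$. The rescaled submanifold has isoperimetric constant $a\,\Iso(M)$, and
$\rho v-p=O(a^2)$. Hence $\Lambda=O(a)$, and $h_{\tau/4}=\rho$ for small $a$.

Given $u\in C_c^\infty(\Omega)$ and a point of $\Omega$, choose a horizontal
$\mathsf g_0$-unit vector $e$ with $du(e)=|\nabla^hu|$, and put
$V:=t+W/J-\phi\,e/2$. By~\eqref{gausslemma}, for small $a$,
\[
\mathsf g(V,V)\leq|t|^2+2\delta\phi^2+(1+O(a))\Big(\delta^2+\frac14\Big)\phi^2
\leq1-\frac{\phi^2}2\,.
\]
So $-du(V)\leq(1-\phi^2/4)|\nabla u|_{\mathsf g}$. Since $J\geq1/2$, this
implies~\eqref{pointwise} with $\eta=1/4$ and $\sigma=\tau/4$. Steps~II and~III of the
proof of Lemma~\ref{Lem.reduction}, with $\lambda=\rho$, now apply unchanged.
\end{proof}

\section{Explicit models}\label{Sec.models}

We close with three Euclidean examples, which clarify the role of the smallness
assumptions.

\subsection{Layers of any width}\label{Sec.layers}

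For $k=1$, the bound $h(\Omega)\geq\rho_-$ holds under~\eqref{ass} alone. To see this
we extend the transversal field of~\cite{KP}. Let $a=1$, identify $B_q$ with $(-1,1)$,
and put
\[
G(t):=\frac{p(q)}{v(q)}\int_{-1}^tJ(s)\,ds-J(-1)\,,\qquad\text{so that}\qquad
G(\pm1)=\pm J(\pm1)\,.
\]
We have $(J\pm G)'=J\,(J'/J\pm p/v)$ with $p/v>0$. In terms of the principal
curvatures, $J'/J=-\sum_i\kappa_i/(1-\kappa_it)$, which is strictly decreasing or
identically zero. Thus neither of the functions $J\pm G$ has an interior minimum. Both
are non-negative at the endpoints, so $|G|<J$ in $(-1,1)$. Integrating the inequality
$J|\nabla u|\geq(J-|G|)|\nabla u|-G\,\partial_tu$, we obtain
\[
\int_\Omega|\nabla u|-\rho_-\int_\Omega u\geq\int_\Omega\Big(1-\frac{|G|}J\Big)|\nabla u|
\]
for all non-negative $u\in C_c^\infty(\Omega)$, which proves the bound. If $M$ is
closed and $p/v$ is constant, then $\rho_-=\rho$, and Step~III of
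Lemma~\ref{Lem.reduction} shows that $\Omega$ is its own unique Cheeger set. This
covers both the smooth closed strips of Theorem~\ref{ThmKP} and the shells of
Theorem~\ref{ThmKLV}.

\subsection{Flat tori}

Let $M\subset\R^{2m}$ be the product of $m$ unit circles. Then $k=m$, $\kappa=1$,
and~\eqref{ass} holds for all $a<1$. Since $M$ is flat, $\rho=m/a$ and $\Lambda=0$. By
Theorem~\ref{Thm.closed}, $h(\Omega)=m/a$ for small $a$.

Along the normal ray which points outwards equally in all the factors,
$J=(1+|t|/\sqrt m)^m$. Where this ray meets $\partial\Omega$, the mean curvature of
$\partial\Omega$ is
\[
\frac{m-1}a+\frac m{\sqrt m+a}\,.
\]
For $m\geq3$ and $\sqrt m/(m-1)<a<1$, this exceeds $\rho$. Pushing $\partial\Omega$
slightly inwards near that point makes $P(S)-\rho|S|$ negative, and so
$h(\Omega)<m/a$. Thus some restriction on $a\kappa$ is needed even when $\Lambda=0$,
and the bound of Section~\ref{Sec.layers} does not extend to arbitrary codimension.

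\subsection{Long spheres}

Theorem~\ref{Thm.surface}(i) has no counterpart for $m\geq3$. For $L\geq1$, let
$M_L\subset\R^{m+1}\subseteq\R^d$ be a hypersurface of revolution diffeomorphic to a
sphere, made of two cylinders of length $L$ and radii $1$ and $2$, of a fixed piece
joining them, and of two fixed caps. Then $\kappa$ does not depend on $L$,
and~\eqref{ass} holds for all $a$ below some $a_0>0$ independent of $L$.

On the cylinder of radius $R$ we have $J=(1+t_1/R)^{m-1}$, with $t_1$ the radial
component of $t$. Hence $v=\sum_j\alpha_jx^j$, where $x=(a/R)^2$ and
$\alpha_j\geq0$. Here $\alpha_0=1$, and $\alpha_1>0$ because $m\geq3$. It follows that
\[
\frac{ap}v=k+\frac{\sum_j2j\,\alpha_jx^j}{\sum_j\alpha_jx^j}
\]
is strictly increasing in $x$. So the values $\rho_1$ and $\rho_2$ of $p/v$ on the two
cylinders satisfy $\rho_2<\rho_1$. Fix any $a<a_0$ and let $L\to\infty$.
Lemma~\ref{Lem.upper}(i), with the wider cylinder as test set in~\eqref{reduced}, gives
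$h(\Omega)\leq\rho_2+O(1/L)$. On the other hand, $\rho$ tends to a number strictly
between $\rho_2$ and $\rho_1$. Therefore, however small $a\kappa$ is, the tube about
$M_L$ is not a Cheeger set for large $L$.

For surfaces in $\R^3$, Theorem~\ref{Thm.surface}(ii) provides counterexamples in
every genus $g\geq2$. We do not know whether~\eqref{surface} holds for all topological
spheres and tori in $\R^3$ under hypothesis~\eqref{ass} alone.

\begin{thebibliography}{99}
\bibitem{BCN} G.~Bellettini, V.~Caselles, and M.~Novaga, \emph{The total variation
flow in $\R^N$}, J. Differential Equations \textbf{184} (2002), 475--525.
\bibitem{Borsuk} K.~Borsuk, \emph{Sur la courbure totale des courbes ferm\'ees}, Ann.
Soc. Polon. Math. \textbf{20} (1947), 251--265.
\bibitem{Cheeger} J.~Cheeger, \emph{A lower bound for the smallest eigenvalue of the
Laplacian}, Problems in Analysis, Princeton University Press, 1970, 195--199.
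\bibitem{DM} B.~Dacorogna and J.~Moser, \emph{On a partial differential equation
involving the Jacobian determinant}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire
\textbf{7} (1990), 1--26.
\bibitem{Gray} A.~Gray, \emph{Tubes}, Addison-Wesley, 1990.
\bibitem{Grieser} D.~Grieser, \emph{The first eigenvalue of the Laplacian,
isoperimetric constants, and the Max Flow Min Cut Theorem}, Arch. Math. \textbf{87}
(2006), 75--85.
\bibitem{Gromov} M.~Gromov, \emph{Paul L\'evy's isoperimetric inequality}, Appendix~C
in Metric Structures for Riemannian and Non-Riemannian Spaces, Birkh\"auser, 1999.
\bibitem{HK} E.~Heintze and H.~Karcher, \emph{A general comparison theorem with
applications to volume estimates for submanifolds}, Ann. Sci. \'Ecole Norm. Sup. (4)
\textbf{11} (1978), 451--470.
\bibitem{KLV} D.~Krej\v ci\v r\'\i k, G.~P.~Leonardi, and P.~Vlachopulos, \emph{The
Cheeger constant of curved tubes}, Arch. Math. \textbf{112} (2019), 429--436.
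\bibitem{KP} D.~Krej\v ci\v r\'\i k and A.~Pratelli, \emph{The Cheeger constant of
curved strips}, Pacific J. Math. \textbf{254} (2011), 309--333.
\bibitem{LNS} G.~P.~Leonardi, R.~Neumayer, and G.~Saracco, \emph{The Cheeger constant
of a Jordan domain without necks}, Calc. Var. Partial Differential Equations
\textbf{56} (2017), Art.~164.
\bibitem{LP} G.~P.~Leonardi and A.~Pratelli, \emph{On the Cheeger sets in strips and
non-convex domains}, Calc. Var. Partial Differential Equations \textbf{55} (2016),
Art.~15.
\bibitem{Maggi} F.~Maggi, \emph{Sets of Finite Perimeter and Geometric Variational
Problems}, Cambridge University Press, 2012.
\bibitem{Morgan} F.~Morgan, \emph{Regularity of isoperimetric hypersurfaces in
Riemannian manifolds}, Trans. Amer. Math. Soc. \textbf{355} (2003), 5041--5052.
\bibitem{PS} A.~Pratelli and G.~Saracco, \emph{Cylindrical estimates for the Cheeger
constant and applications}, J. Math. Pures Appl. \textbf{194} (2025), 103633.
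\bibitem{Vl} P.~Vlachopulos, \emph{The Cheeger constant of curved tubes in real space
forms}, arXiv:2608.18176 (2026).
\bibitem{Weyl} H.~Weyl, \emph{On the volume of tubes}, Amer. J. Math. \textbf{61}
(1939), 461--472.
\end{thebibliography}

\end{document}
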